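# The Dimension of Naive Bayes Networks with an Arbitrary Hidden Subnetwork

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension of a Bayesian network with hidden variables is the generic rank of the Jacobian matrix of its parameterization. We compute it for networks in which $n$ observable leaves share the same hidden parents, and the distribution of those parents comes from an arbitrary subnetwork. If the leaves are binary, the parents have $k$ joint states, and their distribution has dimension $e$, then the dimension is $\min\{2^n-1,\,nk+e\}$, with exactly one exception. This formula was known for all $k$ when the hidden distribution is unrestricted. We extend it to leaves with more states, and we prove that the hidden classes are uniquely determined almost up to the limit set by counting parameters.

## 1 Introduction

A large-sample score for a Bayesian network charges a penalty for each dimension of the model. When some variables are hidden, the dimension can be smaller than the number of parameters. Geiger, Heckerman and Meek (1996) identified it with the *regular rank*, the rank that the Jacobian matrix of the parameterization has almost everywhere. Their Theorem 2 places this rank between $2n$ and $2n+1$ for the naive Bayes model with a binary hidden root and $n>2$ binary features.

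Much more is now known. Catalisano, Geramita and Gimigliano (2011) proved that a root with $k$ states gives dimension $\min\{2^n-1,\,nk+k-1\}$, unless $n=4$ and $k=3$. For features with more states, Abo, Ottaviani and Peterson (2009) conjectured the answer, and Blomenhofer and Casarotti (2023) determined it outside a short interval of values of $k$.

These results treat the $k$ class proportions as free parameters. In a network with several hidden nodes they usually are not free. A class is then a joint state of the hidden parents, and the arcs among the hidden nodes confine the proportions to a family of some dimension $e\le k-1$. We prove that, for every such family, the dimension with binary features is

$$d=\min\{2^n-1,\ nk+e\},\tag{1}$$

except when $(n,k,e)=(4,3,2)$.

When the unrestricted model has no redundant parameters, Eq. 1 follows from the theorem of Catalisano et al. by restriction. Once $k>2^n/(n+1)$, the unrestricted Jacobian has a kernel, and their theorem does not say how much of it survives the constraints. Our proof uses their theorem together with a new interpolation result: prescribing $k$ generic critical points of a multilinear polynomial always imposes $\min\{nk,2^n-1\}$ independent conditions.

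In Section 3, we reduce every hidden subnetwork to the two extremes of fixed and free proportions. In Section 4, we prove Eq. 1. In Section 5, we treat features with more states. In Section 6, we pass from rank to uniqueness of the classes. In Section 7, we return to model selection.

## 2 Background

Let feature $X_i$ have states $0,\dots,r_i-1$, where $r_i\ge2$, and put
$$R=\prod_{i=1}^n r_i,\qquad D=\sum_{i=1}^n(r_i-1).$$
All features have the same hidden parents and unrestricted conditional probability tables. The joint states $h=1,\dots,k$ of the parents are the *classes*. Class $h$ is described by the vector $z_h\in\mathbb R^D$ of probabilities $p(X_i=a\mid h)$, $a\ge1$. Its coordinates fall into $n$ *blocks*, one for each feature.

A *hidden model* is a polynomial map $\eta\mapsto(p_1,\dots,p_k)$ from an open set of parameters to positive distributions on the classes. Every discrete Bayesian network over the parents and any further hidden nodes defines one. We write $e$ for its regular rank and $d$ for the regular rank of the whole network. We write $d_0$ for $d$ when the proportions are fixed, and $d_1$ for $d$ when they are free.

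Let $V$ be the $R$-dimensional space of polynomials in $D$ variables that have degree at most one in each block. Evaluation at indicator vectors identifies $V$ with the space of all functions of the features. Taking expectations then identifies the observable distribution with the functional $f\mapsto\sum_hp_hf(z_h)$. Hence the image of the Jacobian is

$$G(z)+\varphi_z(T).\tag{2}$$

Here $G(z)$ is spanned by the functionals $f\mapsto\partial_if(z_h)$, and $\varphi_z(\tau)$ is the functional $f\mapsto\sum_h\tau_hf(z_h)$. The space $T$ is the image of the Jacobian of the hidden model. It lies in $Z=\{\tau:\sum_h\tau_h=0\}$.

A polynomial matrix attains its largest complex rank at almost every real point, so we work over $\mathbb C$. *Generic* means outside a proper algebraic subset. We use three lists of functionals at a point $y$:

- a *simple point* is $f(y)$;
- a *critical point* is $\nabla f(y)$;
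- a *double point* is $f(y)$ together with $\nabla f(y)$.

Thus $k$ generic critical points have rank $d_0$, and $k$ generic double points have rank $d_1+1$. We use the following results.

**Fact A** (Catalisano et al., 2011). *If all $r_i=2$, then $k$ generic double points have rank $\min\{2^n,k(n+1)\}$, except that the rank is $14$ for $(n,k)=(4,3)$.*

**Fact B** (Blomenhofer and Casarotti, 2023). *For any $r_i$, $k$ generic double points are independent if $k\le \frac R{D+1}-(D+1)$, and span $V^*$ if $k\ge\frac R{D+1}+(D+1)$.*

We also use two elementary observations. Adding a generic simple point raises the rank of any list that does not already span $V^*$. Specializing points, forming linear combinations and taking limits cannot produce a rank above the generic rank.

## 3 Rank With Constrained Proportions

The space $T$ in Eq. 2 may be very special. Because the points $z_h$ can be permuted while $T$ stays fixed, only its dimension matters. The transversality property behind this is called thickness by Nakamoto and Omoda (2019).

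**Lemma 1** *Let $W$ be spanned by functionals that depend polynomially on $z_1,\dots,z_k$, and possibly on other points. Suppose that permuting $z_1,\dots,z_k$ leaves $W$ unchanged. Then, for each subspace $T\subseteq Z$ and generic points,*
$$\dim(W+\varphi_z(T))=\min\{\dim(W+\varphi_z(Z)),\ \dim W+\dim T\}.$$

**Proof:** The upper bound is clear. Fix generic points, and let $K=\{\tau\in Z:\varphi_z(\tau)\in W\}$. Permuting the points replaces $K$ by $\pi K$. It suffices to find a permutation $\pi$ with
$$\dim(T+\pi K)=\min\{\dim Z,\ \dim T+\dim K\}.$$
By enlarging or shrinking $T$, we may assume that $\dim T+\dim K=\dim Z$.

Every exterior power of $Z$ is an irreducible representation of the symmetric group (Fulton and Harris, 1991, Proposition 3.12). With $j=\dim K$, the lines $\bigwedge^j\pi K$ therefore span $\bigwedge^jZ$. One of them has nonzero wedge product with the top exterior power of $T$, and for that one $T\oplus\pi K=Z$. □

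Taking $W=G(z)$ gives our first theorem.

**Theorem 1** *For all numbers of states and every hidden model, $d=\min\{d_1,\ d_0+e\}$.*

## 4 Computation of the Rank for Binary Features

We now compute $d_0$. We move the points until their conditions split between smaller polynomial spaces, as Abo et al. (2009) do for double points. Single points move conditions in large groups, so the two parts rarely receive the right numbers. Catalisano et al. (2011) correct a similar imbalance with specially placed pairs. The following lemma, valid for all $r_i$, gives a pair that moves exactly one condition.

**Lemma 2** *Let $x,y,u$ be coordinates in three different blocks. At any point, the following $2D$ derivatives arise as a limit of two critical points:*

- *$\partial_i$ for all $i$;*
- *$\partial_y\partial_i$ for $i$ outside the block of $y$;*
- *$\partial_x\partial_i$ for $i\ne y$ in the block of $y$;*
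- *$\partial_x\partial_u$.*

**Proof:** Let the second point approach the first in a direction $v$. Difference quotients give all $\partial_i$ and $\partial_v\partial_i$. Choose $\partial_v=\partial_y+t\partial_x+t^2\partial_u$ and let $t\to0$. The second group is the limit of $\partial_v\partial_i$. Two derivatives in one block annihilate $V$, so the third group is the limit of $t^{-1}\partial_v\partial_i$. Finally,
$$\partial_v(t\partial_x+t^2\partial_u-\partial_y)=2t^3\partial_x\partial_u.\qquad\square$$

For the rest of this section all features are binary. Put $m=n-1$, and write $f=f_0+uf_1$, where $u$ is the last variable. A *critical line* is the list $\nabla f_0(y),f_1(y),\nabla f_1(y)$ for some $y\in\mathbb C^m$. These $2n-1$ functionals span the same space as two distinct critical points on the line $\{y\}\times\mathbb C$. Let $c_n(k,g)$ be the rank of $k$ generic critical points and $g$ generic critical lines.

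A *corner* in $m$ variables consists of the value and the last two partial derivatives at a point. Let $\sigma_m(a,s,b)$ be the generic rank of $a$ double points, $s$ corners and $b$ simple points.

**Lemma 3** *If $n\ge3$ and $k=a+b+2s$ with $a,b,s\ge0$, then*
$$c_n(k,g)\ge c_m(b+g,s)+\sigma_m(a+g,s,b).$$

**Proof:** A critical point at $(y,u)$ consists of $f_1(y)$ and $\nabla f_0(y)+u\nabla f_1(y)$. Send $u\to\infty$ for $a$ points. Each becomes a double point for $f_1$. Set $u=0$ for $b$ points. Each becomes a critical point for $f_0$ and a simple point for $f_1$.

Apply Lemma 2 at $u=0$ to the remaining $s$ pairs, using the last three coordinates in order. Each pair becomes a critical line for $f_0$ and a corner for $f_1$. Each of the $g$ lines is a critical point for $f_0$ and a double point for $f_1$.

Every functional now involves only $f_0$ or only $f_1$, so the ranks add. The two parts share positions, but both attain their generic ranks on a common dense open set. □

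One more argument is needed for small $n$.

**Lemma 4** *Let $m\ge2$ and $b\ge1$. Suppose that $c_m(b+g,0)=2^m-2$, that $(m+1)(a+g)+b=2^m-m$, and that $a+g+1$ generic double points in $m$ variables are independent. Then $c_n(a+b+1,g)=2^n-1$.*

**Proof:** Split all points but one as in Lemma 3, with $s=0$. Up to an additive constant, the solutions are $\lambda F+uQ$. Here $F$ is a fixed nonconstant polynomial, and $Q$ ranges over a space $L$ of dimension $m$.

Let $y_1$ be one of the simple points. Doubling it gives $2^m$ independent conditions, so $Q\mapsto\nabla Q(y_1)$ is an isomorphism from $L$ to $\mathbb C^m$. A basis of $L$ is thus a system of local coordinates centered at $y_1$. Let $\xi$ be the Euler vector field in these coordinates. Then $\xi Q=Q$ for $Q\in L$, and $\xi F\not\equiv0$ because $F$ is nonconstant.

Choose $y$ near $y_1$ with $\xi F(y)\ne0$, and put the last point at $(y,1)$. Its conditions are $Q(y)=0$ and $\lambda\nabla F(y)+\nabla Q(y)=0$. Applying $\xi$ gives $\lambda=0$. Then $\nabla Q(y)=0$, and so $Q=0$. Only the constants remain. □

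**Theorem 2** *For $n$ binary features and any hidden model with $k$ classes and regular rank $e$,*
$$d=\min\{2^n-1,\ nk+e\},$$
*except that $d=13$ when $(n,k,e)=(4,3,2)$.*

**Proof:** By Theorem 1 and Fact A, it is enough to prove

$$c_n(k,0)=\min\{nk,\ 2^n-1\}.\tag{3}$$

Independence passes to smaller $k$ and spanning passes to larger $k$. We therefore need only the floor and the ceiling of $(2^n-1)/n$.

*Two small configurations.* We first show that $\sigma_4(2,1,2)=15$ and $\sigma_6(7,3,5)=63$. Expand a polynomial in its last two variables as $Q_{00}+xQ_{10}+yQ_{01}+xyQ_{11}$. Place the corners at $x=y=0$. Each gives a simple point for $Q_{00}$, $Q_{10}$ and $Q_{01}$.

Send the $(x,y)$ coordinates of a double point to a member of $\{0,\infty\}^2$. It becomes a double point for the corresponding $Q_{\alpha\beta}$, and a simple point for the two coefficients whose indices differ from $\alpha\beta$ in one place. We distribute the double points to obtain these numbers of (double, simple) points:

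| variables | $Q_{00}$ | $Q_{10}$ | $Q_{01}$ | $Q_{11}$ | dimension of each part |
|---|---|---|---|---|---|
| 4 | (1,1) | (0,3) | (0,3) | (1,0) | 4 |
| 6 | (1,7) | (2,6) | (2,6) | (2,4) | 16 |

By Fact A each entry is independent. The totals are $13$ and $58$, and the remaining simple points raise them to $15$ and $63$.

*The cases $n\le8$.* We have $c_1(1,0)=1$, $c_2(1,0)=2$ and, by Fact A, $c_3(2,0)=6$. Each row below follows from earlier values and Fact A.

| value | lemma | $a$ | $b$ | $s$ |
|---|---|---|---|---|
| $c_4(2,1)=15$ | 4 | 0 | 1 | |
| $c_5(6,0)=30$ | 3 | 2 | 2 | 1 |
| $c_6(5,3)=63$ | 4 | 1 | 3 | |
| $c_6(10,0)=60$ | 3 | 4 | 6 | 0 |
| $c_7(18,0)=126$ | 3 | 7 | 5 | 3 |
| $c_8(30,1)=255$ | 4 | 12 | 17 | |

Replacing a line by one of its points preserves independence, and replacing it by two preserves the span. Hence $c_4(3,0)=12$, $c_4(4,0)=15$, $c_6(11,0)=63$, $c_8(31,0)=248$ and $c_8(32,0)=255$. For $n=2,3,5,7$, the floor leaves one polynomial up to scale and constants, and one more generic critical point removes it. This proves Eq. 3 for $n\le8$.

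*The cases $n\ge9$.* For $m\ge8$, define integers $k_m,g_m$ by
$$mk_m+(2m-1)g_m=2^m-1,\qquad 0\le g_m<m.$$
Then $(k_8,g_8)=(30,1)$ and $(k_9,g_9)=(53,2)$. We have

$$k_m\ge m+(m-2)g_m.\tag{4}$$

For $m=8,9$ this is immediate. In general it is equivalent to $2^m-1\ge m^2+(m^2-1)g_m$, which holds for $m\ge10$ because $2^m>m^3$.

We prove by induction that $c_n(k_n,g_n)=2^n-1$, along with Eq. 3. The case $n=8$ is done. Let $n=m+1\ge9$. Let $(k,g)$ be either $(k_n,g_n)$ or one of the two pairs $(k,0)$ required for Eq. 3. Write
$$nk+(2n-1)g=2^n-1+\varepsilon.$$
Then $g\le m$, $|\varepsilon|\le m$, and one of $g,\varepsilon$ is zero.

Take $s=g_m$, $b=k_m-g$ and $a=k-b-2s$. Subtracting the equation that defines $k_m,g_m$ gives
$$(m+1)(a+g)+3s+b=2^m+\varepsilon.$$
Eq. 4 gives $b\ge0$. Also $(m+1)a\ge2^m-m(m+1)-3m-2^m/m>0$. By Eq. 4 again,
$$(m+1)(a+g+s)=2^m+\varepsilon-b+(m-2)s\le2^m.$$
Each corner is part of a double point, so Fact A shows that the double points and corners are independent. Adding the simple points gives $\sigma_m(a+g,s,b)=2^m+\min\{\varepsilon,0\}$. Lemma 3 and the induction hypothesis now give $c_n(k,g)\ge2^n-1+\min\{\varepsilon,0\}$, which is the largest possible value. □

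## 5 Features With More States

When some feature has at least three states, a single splitting suffices, provided that $R$ is large compared with $D$. We need a version for two families of the stationarity argument of Blomenhofer and Casarotti (2023).

**Lemma 5** *Let a connected algebraic group act linearly on $V^*$. Let $E,E'$ be subspaces, and put $t=\dim E$. Let $M(b,g)$ be the sum of $b$ generic translates of $E$ and $g$ generic translates of $E'$ under the group. Suppose that the sum $M(0,g)$ is direct and the sum $M(b,g)$ is not. Then there is a nonzero subspace $J\subseteq E$, invariant under the stabilizer of $E$, all of whose translates lie in $M(b+t,g+t)$.*

**Proof:** Some translate of $E$ meets the sum of the preceding terms nontrivially. Translating back, we see that $E\cap M(b,g)\ne0$. The numbers $\dim(E\cap M(b+j,g+j))$, $0\le j\le t$, are nondecreasing and lie between $1$ and $t$. So two consecutive ones agree, say at $j$ and $j+1$.

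It follows that replacing one term of $M(b+j,g+j)$ by a new generic translate does not change its intersection with $E$. Replacing all terms in turn shows that this intersection is one fixed subspace $J$ for generic choices.

A group element carries generic choices to generic choices. Hence each translate of $J$ lies in the generic sum, and the stabilizer of $E$ preserves $J$. Finitely many translates span all the others, so they lie in the generic sum simultaneously. □

We use two groups.

(i) The product of the affine groups of the blocks, with $E$ the critical point at the origin. Invariance under the linear groups of the blocks forces $J$ to contain all derivatives in some block. So every polynomial annihilated by $M(b+t,g+t)$ omits the variables of that block.

(ii) The product of the groups $GL(r_i)$, acting on homogenized polynomials, with $E$ a double point. This action is irreducible, so $M(b+t,g+t)=V^*$.

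**Lemma 6** *Only constant members of $V$ are critical at $b\ge R/D+D+1$ generic points.*

**Proof:** Any $\lfloor R/D\rfloor+1$ critical points are dependent. By (i), every solution omits a block. Deleting one of several blocks increases neither $R/D$ nor $D$, so induction on the number of blocks applies. □

**Theorem 3** *Let $\bar r=\max_i r_i$, and suppose that $R\ge4\bar r^2D^3$. Then $d_0=\min\{R-1,Dk\}$. Moreover, every hidden model satisfies*

$$d=\min\{R-1,\ Dk+e\},\tag{5}$$

*provided that $e\le k-1-2(D+1)^2$ or $|k-\frac R{D+1}|\ge D+1$.*

**Proof:** We first deduce Eq. 5 from the value of $d_0$. Theorem 1 gives $d=\min\{d_1,Dk+e\}$. If $|k-\frac R{D+1}|\ge D+1$, Fact B finishes the proof. Otherwise Fact B shows that $k-2(D+1)$ double points are independent. Then $d_1\ge Dk+k-1-2(D+1)^2\ge Dk+e$.

To compute $d_0$, we may assume by Theorem 2 that $r=r_1\ge3$. We may also assume that $Dk=R-1+\varepsilon$ with $|\varepsilon|<D$. The hypothesis forces $n\ge3$. Let $u_1,\dots,u_{r-1}$ be the first block, and let $w$ denote the other $D'=D-r+1\ge2$ variables. Put $R'=R/r$ and $\Delta=D'+1$, and write
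$$f=F(u_1,w)+\sum_{c=2}^{r-1}u_cf_c(w).$$
Each $f_c$ ranges over a space of dimension $R'$, and $F$ ranges over one of dimension $2R'$.

*The splitting.* Define integers $a,s,g,b$ by
$$R'-k=D'a+s,\quad0\le s<D',\quad g=(r-2)s,\quad b=k-(r-2)a-2g.$$
Let $\kappa=R/(rD)\ge12D^2$. Then $k$ is within $1$ of $r\kappa$, and $R'-k$ is within $1$ of $\kappa(D'-1)$. Hence $5D^2\le a\le\kappa$. Also $g\le(r-2)D\le D^2$. The identity $D'b=2R'-1+\varepsilon-k-(2D'-1)g$ gives

$$b\ge R'/D'+a-D-2g\ge R'/D'+D+1.\tag{6}$$

For each $c\ge2$, send $a$ points to $u_c=\infty$. Each becomes a double point for $f_c$, a simple point for the other $f_{c'}$, and the single functional $\partial_{u_1}F(w)$.

Place all other points at $u_2=\dots=u_{r-1}=0$. For each $c\ge2$, apply Lemma 2 to $s$ pairs of them, with $u=u_c$ and with $x,y$ in the second and third blocks. Each pair uses its own generic affine coordinates on blocks $2,\dots,n$. Such a pair gives three functionals on $f_c$, two on each other $f_{c'}$, and $2\Delta-1$ on $F$. Those on $F$ span a generic translate of a fixed space $E'$ under the group (i). The remaining $b$ points are critical points for $F$ and simple points for each $f_c$.

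*The conditions on $f_c$.* There are $D'a+k+s=R'$ of them. Those that come from a pair are part of a double point. Since
$$R'-\Delta a\ge k-a\ge(r-1)\kappa-1\ge\Delta(g+\Delta),$$
Fact B shows that $a+g$ double points are independent. The other conditions are generic simple points, so the rank on $f_c$ is $R'$.

*The conditions on $F$.* We first show that the $g$ translates of $E'$ are independent. Specialize them to common coordinates with $x=y=0$, and write $F=F_{00}+xF_{10}+yF_{01}+xyF_{11}$. Each translate gives part of a double point on each of the first three coefficients, and a simple point on the last. The first three spaces have dimension at least $R'/\bar r\ge4D^3\ge D(g+D)$, so Fact B applies. The last has dimension at least $2R'/\bar r^2\ge g$.

Next, an $F$ that omits a block and is critical at the $b$ points must be constant. Indeed, deleting a block with $t$ states leaves dimension $2R'/t$ and $\Delta+1-t\ge2$ variables. Since $t(\Delta+1-t)\ge2D'$, the claim follows from Eq. 6 and Lemma 6.

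The $b$ points and the $g$ translates give
$$\omega=\Delta b+(2\Delta-1)g=2R'-1+\varepsilon-(r-2)a$$
functionals. Suppose that they are dependent. By Lemma 5 and the preceding paragraph, $\Delta$ more translates of each kind leave only constants. Then $2R'-1\le\omega+3D^2$, which contradicts $a\ge5D^2$. So they are independent.

Every nonconstant solution involves $u_1$. Each of the $(r-2)a$ generic functionals $\partial_{u_1}F(w)$ therefore raises the rank until only constants remain. The rank on $F$ is $2R'-1+\min\{\varepsilon,0\}$. Adding $(r-2)R'$ gives $d_0=\min\{R-1,Dk\}$. □

Under the hypothesis of Theorem 3, the proviso is automatic when $e\le k/2$. This includes fixed proportions and any two or more independent hidden roots. If all features have the same number $r\ge3$ of states, the hypothesis holds for every $n\ge12$. Theorem 3 does not settle the short interval of $k$ left by Fact B when the proportions are free or nearly free.

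## 6 Uniqueness of the Classes

Full rank determines the classes only locally. For free proportions, generic uniqueness is known close to the counting bound (Casarotti and Mella, 2023; Massarenti and Mella, 2024). Those results exclude a null set, which could contain an entire constrained model. The method of Allman, Matias and Rhodes (2009) allows fixed proportions, but reaches only about $\sqrt R$ classes. We reach about $R/D$ classes when $e$ is small. As in Chiantini and Ottaviani (2012), we study which points can share a tangent space.

**Theorem 4** *Let $n\ge5$ features have $r$ states each, and let the hidden model satisfy $Dk+e\le R-D^3$. Then, for almost every parameter value, the observable distribution determines the pairs $(p_h,z_h)$ within the model, up to their order.*

**Proof:** Fix $T\subseteq Z$ of dimension $e$, and put $M=G(z)+\varphi_z(T)$. Let $q\le D(D+1)/2$ be the number of nonzero partial derivatives of orders one and two. Since $2^D\ge R>D^3$, we have $D\ge10$, and the hypothesis gives

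$$Dk+e+2q+(D+1)(D+2+q)+3\le R.\tag{7}$$

*Second derivatives at two classes.* Fix $h\ne h'$. Let $W$ be spanned by $G(z)$ and the nonzero second derivatives at $z_h$ and $z_{h'}$. Let $Z'=\{\tau\in Z:\tau_h=\tau_{h'}=0\}$ and $T'=T\cap Z'$. We claim that, for generic $z$, these generators of $W$ and the image of a basis of $T'$ are independent.

Call the derivatives of order at most two a *triple point*. Two generic triple points are independent. After a change of coordinates from the group (ii), they read the coefficients indexed by the Hamming balls of radius two around $(0,\dots,0)$ and $(1,\dots,1)$, and these balls are disjoint.

If the generators of $W$ were dependent, we could apply Lemma 5 with the group (i) and with $E'$ spanned by the $q$ derivatives. By symmetry among the blocks, only constants would remain. This would give $R-1\le Dk+2q+D(D+q)$, contrary to Eq. 7.

If the two triple points and the other $k-2$ double points are independent, the claim follows. Otherwise Lemma 5 with the group (ii) shows that their rank is at least $R-(D+1)(D+2+q)$. The space $W+\varphi_z(Z')$ has codimension at most three in their span. By Eq. 7 its dimension is at least $\dim W+e$. Lemma 1, applied to the other $k-2$ points, proves the claim.

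*No further critical point lies in $M$.* We show that, for generic $z$, no $w\notin\{z_1,\dots,z_k\}$ has all of its first derivatives in $M$. If this fails, we can choose such a $w$ analytically on an open set of $z$. With $\xi=(1,\dots,1)$, there are then locally analytic $v_h\in\mathbb C^D$ and $\tau\in T$ such that

$$\partial_\xi f(w)=\sum_h\partial_{v_h}f(z_h)+\sum_h\tau_hf(z_h)\quad\text{for all }f\in V.\tag{8}$$

Let $U$ be spanned by the $D$ functionals $\partial_j\partial_\xi f(w)$. Differentiating Eq. 8 in $z_h$ shows that every $\partial_i\partial_{v_h}f(z_h)$ lies in $M+U$. If $v_h$ is nonzero in some block, the $D-r+1$ such functionals with $i$ outside that block are independent. If two of the $v_h$ were nonzero, the claim would give
$$Dk+e-2+2(D-r+1)\le\dim(M+U)\le Dk+e+D.$$
This is false because $D>2r$. So, after relabeling, $v_h\equiv0$ for $h\ne1$.

Differentiation in $z_h$, $h\ne1$, now places $\tau_h\nabla f(z_h)$ in the span of $U$, $\nabla f(z_1)$ and the $k$ values. By Fact B and Eq. 7, any three of the double points and the remaining simple points are independent. Since $\dim U\le D$, at most one $\tau_h$ with $h\ne1$ is nonzero, say $\tau_2$.

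The points $z_1,z_2$ differ in every block, and $w$ equals neither. So there are coordinates $i,j$ in different blocks with $w_i\ne z_{1i}$ and $w_j\ne z_{2j}$. Take $l$ in a third block, and let
$$f(x)=(x_i-z_{1i})(x_j-z_{2j})(x_l-z_{1l}),$$
omitting the middle factor if $k=1$. If $f(w)\ne0$, multiply $f$ by $x_{l'}-w_{l'}$, with $l'$ in a fourth block. Exactly one factor now vanishes at $w$. The left side of Eq. 8 is nonzero and the right side is zero, a contradiction.

*Uniqueness.* Almost every parameter value has $\dim T=e$, has $z$ generic for that $T$, and maps to a smooth point of the Zariski closure of the model with tangent space $M$. Let $(p',z')$ in the model give the same distribution. The image of its Jacobian lies in $M$, so each $z'_h$ is one of $z_1,\dots,z_k$. The values at these $k$ points are independent and all $p_h$ are positive. Hence each $z_h$ occurs exactly once in $z'$, with weight $p_h$. □

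## 7 Asymptotic Model Selection

The penalty $\frac d2\log N$ can be wrong at special distributions (Rusakov and Geiger, 2005). A standard argument shows that it is right almost everywhere, so the formulas above give explicit scores.

**Corollary** *Let the prior have a density. For almost every parameter value under the prior, a sample $\mathcal D$ of $N$ cases from that value satisfies*
$$\log p(\mathcal D)=\sup_\theta\log p(\mathcal D\mid\theta)-\tfrac d2\log N+O_P(1).$$

**Proof:** By the constant rank theorem, the image $\mu$ of the prior is carried by countably many $d$-dimensional manifolds and is absolutely continuous on them. Such a measure has a finite positive $d$-dimensional density at $\mu$-almost every distribution $P$ (Mattila, 1995). Thus a ball of radius $t\le1$ about $P$ has mass of order $t^d$.

Let $\hat P$ be the empirical distribution. Divided by the likelihood of $\hat P$, the marginal likelihood is $\int\exp\{-N\,\mathrm{KL}(\hat P\|P')\}\,d\mu(P')$. Suppose that $\sqrt N|\hat P-P|$ is bounded by a constant, which holds with probability arbitrarily close to one. The integrand is then bounded below on the ball of radius $N^{-1/2}$ about $P$. By Pinsker's inequality it is at most a constant times $\exp\{-N|P'-P|^2/4\}$ everywhere. So the integral has order $N^{-d/2}$, while the supremum of the integrand over the model has order one. □

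For example, take ten binary features and two independent hidden roots with ten states each. Here $k=100$ and $e=18$, so $d=1018$ and no parameter is redundant. Restricting the unrestricted model gives this conclusion only for $k\le93$.

Theorem 2 can also be iterated. Consider binary layers of sizes $n_0,\dots,n_L$, where layer $0$ is observed and each node has a full table given the whole layer above. The dimension $e_l$ of the distribution of layer $l$ is given by
$$e_L=n_L,\qquad e_l=\min\{2^{n_l}-1,\ e_{l+1}+n_l2^{n_{l+1}}\}.$$

Finally, the exception in Theorem 2 is the AutoClass model of rank 13 that Geiger et al. (1996) found numerically. With binary features, no choice of hidden subnetwork produces another.
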